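# Proximity Control without Compact Level Sets: Symmetry, Bounded Iterates and Fixed-Order $H_\infty$ Synthesis

Claude

*Autonomous unpublished manuscript*

Apkarian, Noll and Prot proved that their proximity control algorithm has only critical accumulation points if the initial level set is compact. In $H_\infty$ synthesis with a dynamic controller this hypothesis never holds. We remove it, and then ask when accumulation points exist. Suppose the data are invariant under a matrix group admitting singular value decompositions, and the level set is compact only modulo that group. Then the iterates stay bounded, provided the proximity parameter is kept above $\eta(\|x\|^2)$ for a nonincreasing $\eta$ with $\int_0^\infty\eta=\infty$. This integral condition is also necessary for such a guarantee. With this safeguard, on every regular fixed-order $H_\infty$ problem the controller matrices converge to a critical point, unless some controller of lower order is at least as good as all the iterates.

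*Keywords:* Bundle method, proximity control, maximum eigenvalue function, noncompact symmetry group, fixed-order controller, $H_\infty$-norm

## 1. Introduction

Convergence theorems for nonconvex bundle methods usually rely on a compact level set. This is restrictive when the decision variable contains a choice of coordinates, because the objective is then constant along unbounded orbits. We show that proximity control can cope with this situation without ever normalizing the iterates.

We consider the program

$$\min_{x\in D} f(x),\qquad f(x)=\max_{\omega\in[0,\infty]}\lambda_1(F(x,\omega)).\tag{1}$$

Here $D\subset\mathbb R^n$ is open, $\lambda_1$ is the largest eigenvalue, and $F$ takes values in the Hermitian $m\times m$ matrices. Throughout, $F$ and its $x$-derivative $F'$ are jointly continuous on $D\times[0,\infty]$.

For $D=\mathbb R^n$ and $F$ of class $C^2$, Apkarian, Noll and Prot [1, Theorem 9.1] proved that all accumulation points of their algorithm are critical if $\{f\le f(x^1)\}$ is compact. In their motivating application, $x$ lists the state-space matrices of a controller and $f$ is the squared closed-loop $H_\infty$-norm. If the controller has at least one state, every nonempty level set is unbounded, so the theorem does not apply.

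We prove the following.

1. Accumulation points in $D$ are always critical. This holds for the unmodified algorithm, without compactness or second derivatives (Theorem 7.1).
2. Suppose $F$ is invariant under a group $H$ that is admissible in the sense of Section 2, and the initial level set is compact modulo $H$. If the proximity parameter is kept above $\eta(\|x\|^2)$, with $\eta$ nonincreasing and $\int_0^\infty\eta=\infty$, then the iterates are bounded (Theorem 7.2).
3. For every nonincreasing $\eta\ge0$ with finite integral, this conclusion can fail. The unmodified algorithm, where $\eta=0$, fails even on a $C^\infty$ function (Theorem 8.1).
4. Consider $H_\infty$ synthesis under the standard rank conditions, with $\int_0^\infty\eta=\infty$ and any stabilizing initial controller. Either the controller matrices converge to a stabilizing critical point, or a controller of smaller order is at least as good as all the iterates (Theorem 9.3).

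Later work has generalized the models of [1], as in [16], and has obtained convergence of the whole sequence from error bounds or the Kurdyka–Łojasiewicz inequality [2, 15, 22]. These convergence results assume bounded level sets or bounded iterates. Complexity estimates such as [14] use global Lipschitz and weak convexity constants instead, and yield a small stationarity measure. Along an unbounded orbit that can be misleading: in Section 8 the gradients tend to zero although no critical orbit is approached.

In control, Guo and Hu [7] treat a coercive state-feedback problem, while [18, 20] study optimality guarantees for dynamic output feedback. For smooth costs, the freedom of coordinates has been handled by reconditioning the iterates [21] or by working on a quotient manifold [13]. We know of no earlier theorem giving boundedness of bundle iterates for dynamic controllers.

Two ingredients come from other fields. Gradient descent nearly conserves the quadratic quantities attached to a scaling symmetry, as Du, Hu and Lee [6] observed for neural networks. See also Josz [10] for boundedness under small step sizes. These quantities control how far a point is from having minimal norm in its orbit. That principle is due to Kempf and Ness [11], was applied to realizations of linear systems by Helmke [8], and was made quantitative in [4].

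Sections 2 to 5 introduce the tools and the algorithm. The inner and outer loops are analysed in Sections 6 and 7. Section 8 contains the counterexample, and Section 9 treats $H_\infty$ synthesis.

## 2. Preparation

Put $f=+\infty$ outside $D$. For $x\in D$ define the compact set

$$\mathcal G(x)=\operatorname{co}\{(Z\bullet F(x,\omega),\,F'(x,\omega)^\star Z):\ \omega\in[0,\infty],\ Z\succeq0,\ \operatorname{Tr}Z=1\},$$

where $Z\bullet Y=\operatorname{Tr}(ZY)$. The convex model of $f$ at $x$ is

$$\phi(y,x)=\max_\omega\lambda_1\big(F(x,\omega)+F'(x,\omega)(y-x)\big)=\max_{(\alpha,g)\in\mathcal G(x)}\alpha+g^\top(y-x).$$

It is continuous on $\mathbb R^n\times D$. The function $f$ is locally Lipschitz and regular on $D$, and its Clarke subdifferential $\partial f(x)$ equals the subdifferential of $\phi(\cdot,x)$ at $x$ [17, Theorem 10.31]. So $x$ is critical, meaning $0\in\partial f(x)$, exactly when $x$ minimizes $\phi(\cdot,x)$.

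**Lemma 2.1.** *Let $C\subset D$ be compact. There is $G>0$ with $\|g\|\le G$ for all $x\in C$ and $(\alpha,g)\in\mathcal G(x)$. For every $\varepsilon>0$ there is $r>0$ such that $x\in C$ and $\|y-x\|\le r$ imply $y\in D$ and*

$$|f(y)-\phi(y,x)|\le\varepsilon\|y-x\|.$$

*If $F''$ exists and is jointly continuous, the right side may be replaced by $L\|y-x\|^2$ for some $L>0$.*

**Proof.** The function $\lambda_1$ is 1-Lipschitz for the spectral norm. Apply Taylor's formula to $F$. For a compact neighbourhood $C'\subset D$ of $C$, the derivatives involved are bounded and uniformly continuous on $C'\times[0,\infty]$. □

We call a group $H\subset GL_n(\mathbb R)$ *admissible* if there is a linear space $\mathfrak a$ of diagonal matrices such that $e^a\in H$ for all $a\in\mathfrak a$, and every $h\in H$ has a singular value decomposition

$$h=Ue^aV,\qquad a\in\mathfrak a,\quad U,V\in H\cap O(n).$$

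Program (1) is *$H$-invariant* if $hD=D$ and $F(hx,\omega)=F(x,\omega)$ for all $h\in H$. Put

$$\nu(x)=\inf_{h\in H}\|hx\|.$$

An invariant set is *compact modulo $H$* if it is closed in $\mathbb R^n$ and $\nu$ is bounded on it. The orbits need not be closed, and the action need not be free.

Define a set of symmetric matrices and the associated *imbalance* by

$$\mathcal S=\{V^\top aV:\ V\in H\cap O(n),\ a\in\mathfrak a,\ \max_i|a_{ii}|\le1\},\qquad \mu(x)=\sup_{S\in\mathcal S}|x^\top Sx|.$$

Clearly $\mu(x)\le\|x\|^2$. The next estimate is a real version of the duality inequality in [4]. We include a short proof.

**Lemma 2.2.** *For every admissible $H$ there is $c_H>0$ such that*

$$\|x\|^2\le\nu(x)^2+c_H\,\mu(x)\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** Both $\|\cdot\|$ and $\mu$ are invariant under $H\cap O(n)$. It therefore suffices to prove $\|x\|^2\le\|e^ax\|^2+c_H\mu(x)$ for $a\in\mathfrak a$.

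Fix a basis $a^1,\dots,a^d$ of $\mathfrak a$ contained in $\mathcal S$. Put $p_i=x_i^2$ and consider the following linear system in $q\in\mathbb R^n$:

$$0\le q\le p,\qquad \sum_i a^l_{ii}q_i=0\quad(l=1,\dots,d).$$

It has the solution $q=0$. The vector $p$ satisfies the inequalities and violates each equation by at most $\mu(x)$.

By Hoffman's theorem [9], the distance to the solution set of a consistent linear system is at most a constant times the violation, and the constant does not depend on the right-hand side. Hence some solution $q$ has $\sum_i(p_i-q_i)\le c_H\mu(x)$, with $c_H$ independent of $x$. Then

$$\|e^ax\|^2\ge\sum_iq_ie^{2a_{ii}}\ge\sum_iq_i(1+2a_{ii})=\sum_iq_i\ge\|x\|^2-c_H\mu(x).\qquad\square$$

## 3. Tangent program

At the current iterate $x$ and inner counter $k$, a nonempty compact set $\mathcal G_k\subset\mathcal G(x)$ defines the working model

$$\phi_k(y,x)=\max_{(\alpha,g)\in\mathcal G_k}\alpha+g^\top(y-x)\le\phi(y,x).$$

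The trial point $y^{k+1}$ solves

$$\min_{y\in\mathbb R^n}\ \phi_k(y,x)+\tfrac{\delta_k}{2}\|y-x\|^2,\tag{2}$$

and the predicted decrease is $\pi_k=f(x)-\phi_k(y^{k+1},x)$.

We allow any choice of the sets $\mathcal G_k$ with the following properties, which follow from the three axioms of [1]. The last two are required after each rejected trial point.

- (G1) *Exactness:* $\phi_k(x,x)=f(x)$.
- (G2) *Cutting plane:* $\phi_{k+1}(y^{k+1},x)=\phi(y^{k+1},x)$.
- (G3) *Aggregation:* $\phi_{k+1}(y,x)\ge\phi_k(y^{k+1},x)+\delta_k(x-y^{k+1})^\top(y-y^{k+1})$ for all $y$.

**Lemma 3.1.** *Let $d=y^{k+1}-x$, and let $G$ bound the slopes in $\mathcal G(x)$. Then*

$$\|d\|\le G/\delta_k,\qquad \delta_k\|d\|^2\le\pi_k,\tag{3}$$

$$\pi_k\ge f(x)-\phi(z,x)-\tfrac{\delta_k}2\|z-x\|^2\quad\text{for all }z.\tag{4}$$

*If (1) is invariant under an admissible group, then also*

$$\mu(x+d)\le\mu(x)+\|d\|^2.\tag{5}$$

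**Proof.** By optimality in (2), $-\delta_kd$ is a subgradient of $\phi_k(\cdot,x)$ at $y^{k+1}$. It is therefore the slope of an element of $\mathcal G(x)$, which gives the first part of (3). The second part is the subgradient inequality evaluated at $x$, together with (G1). For (4), compare $y^{k+1}$ with $z$ in (2) and use $\phi_k\le\phi$.

Let $S\in\mathcal S$. Then $e^{tS}\in H$ for all real $t$. Differentiating $F(e^{tS}x,\omega)=F(x,\omega)$ at $t=0$ gives $F'(x,\omega)Sx=0$ for every $\omega$. Thus every slope in $\mathcal G(x)$ is orthogonal to $Sx$, whether or not its plane is active at $x$. In particular $d^\top Sx=0$. Since $S$ is symmetric,

$$(x+d)^\top S(x+d)=x^\top Sx+d^\top Sd,$$

and (5) follows. □

## 4. Management of the proximity parameter

As in [1], we fix $0<\gamma<\widetilde\gamma<\Gamma<1$ and use the ratios

$$\rho_k=\frac{f(x)-f(y^{k+1})}{\pi_k},\qquad \widetilde\rho_k=\frac{f(x)-\phi(y^{k+1},x)}{\pi_k}.$$

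If $x$ is not critical, then $\pi_k>0$ by Lemma 6.1 below. A trial point outside $D$ has $\rho_k=-\infty$ and is rejected.

Our only addition is a *floor*, that is, a nonincreasing function $\eta:[0,\infty)\to[0,\infty)$. The inner loop at $x$ starts with a parameter of at least $\eta(\|x\|^2)$. The choice $\eta=0$ is the algorithm of [1], and a positive constant is the classical safeguard of Kiwiel [12]. The decisive condition will be

$$\int_0^\infty\eta(t)\,dt=\infty.\tag{6}$$

It holds for $\eta(t)=c/(1+t)$, however small $c>0$ is.

## 5. The algorithm

**Proximity control algorithm with floor $\eta$**

0. **Initialization.** Choose $x\in D$ and a memory element $\delta^\sharp>0$.
1. **Outer loop.** Stop if $0\in\partial f(x)$.
2. **Start of inner loop.** Put $k=1$ and $\delta_1=\max\{\delta^\sharp,\eta(\|x\|^2)\}$. Choose $\mathcal G_1$ satisfying (G1).
3. **Trial step.** Solve (2) for $y^{k+1}$.
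4. **Serious step.** If $\rho_k\ge\gamma$, do the following. Set $\delta^\sharp=\delta_k/2$ when $\rho_k>\Gamma$, and $\delta^\sharp=\delta_k$ otherwise. Replace $x$ by $y^{k+1}$ and go to step 1.
5. **Null step.** If $\rho_k<\gamma$, choose $\mathcal G_{k+1}$ according to (G1)–(G3). Set $\delta_{k+1}=2\delta_k$ when $\widetilde\rho_k\ge\widetilde\gamma$, and $\delta_{k+1}=\delta_k$ otherwise. Increase $k$ and go to step 3.

The group $H$ does not appear in the algorithm and need not be known.

## 6. Finiteness of inner loop

We first establish estimates that are uniform near a noncritical point.

**Lemma 6.1.** *Let $\bar x\in D$ be noncritical. There are a closed ball $B\subset D$ centred at $\bar x$ and constants $\sigma,G,\bar\delta>0$ such that every trial step at a point $x\in B$ has the following properties.*

*(a) $\pi_k\ge\frac\sigma2\min\{1,\sigma/\delta_k\}$.*

*(b) If $\delta_k\ge\sigma$, then $\|y^{k+1}-x\|\le2G\sigma^{-2}\pi_k$.*

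*(c) If $\delta_k\ge\bar\delta$, then the parameter is not doubled.*

**Proof.** Since $\bar x$ does not minimize $\phi(\cdot,\bar x)$, there are $\sigma>0$ and $v$ with $\|v\|\le1$ and $\phi(\bar x+v,\bar x)\le f(\bar x)-2\sigma$. Choose $B$ so that $\phi(x+v,x)\le f(x)-\sigma$ on $B$. Take $G$ from Lemma 2.1 with $C=B$.

By convexity and (4),

$$\pi_k\ge t\sigma-\tfrac12\delta_kt^2\qquad(0\le t\le1).$$

The choice $t=\min\{1,\sigma/\delta_k\}$ proves (a). Combining (a) with (3) proves (b).

Take $r$ from Lemma 2.1 with $\varepsilon=(\widetilde\gamma-\gamma)\sigma^2/(2G)$, and put $\bar\delta=\max\{\sigma,G/r\}$. If $\delta_k\ge\bar\delta$, then $\|y^{k+1}-x\|\le r$. Using (b),

$$\widetilde\rho_k-\rho_k=\frac{f(y^{k+1})-\phi(y^{k+1},x)}{\pi_k}\le\widetilde\gamma-\gamma.$$

So $\rho_k<\gamma$ implies $\widetilde\rho_k<\widetilde\gamma$, which is (c). □

The rest of the argument is the one of [1, Lemma 8.2], in condensed form.

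**Lemma 6.2.** *At a noncritical $x\in D$, the inner loop ends with a serious step after finitely many trials.*

**Proof.** Suppose not. By Lemma 6.1(c) there are only finitely many doublings. For large $k$ we then have $\delta_k=\delta$ and $\widetilde\rho_k<\widetilde\gamma$. Hence

$$v_k:=\phi(y^{k+1},x)-\phi_k(y^{k+1},x)>(1-\widetilde\gamma)\pi_k,$$

and $v_k$ is bounded away from zero by Lemma 6.1(a).

Let $m_k\le f(x)$ be the value of (2), and put $s_k=\|y^{k+2}-y^{k+1}\|$. By (G3), $m_{k+1}\ge m_k+\frac\delta2s_k^2$. So $m_k$ converges and $s_k\to0$.

The model $\phi_{k+1}(\cdot,x)$ is $G$-Lipschitz. So is the quadratic term on the ball $\|y-x\|\le G/\delta$, which contains the trial points. With (G2) this gives $m_{k+1}\ge m_k+v_k-2Gs_k$. Thus $v_k\to0$, a contradiction. □

## 7. Convergence of outer loop

By Lemma 6.2, the algorithm either stops at a critical point or produces an infinite sequence of serious iterates $x^j$. From now on we consider the second case. Let $\delta^j$ and $\pi^j$ be the values of $\delta_k$ and $\pi_k$ at the accepted step from $x^j$ to $x^{j+1}$. The parameter never decreases within an inner loop, so

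$$\eta(\|x^j\|^2)\le\delta^j,\qquad \delta^j\|x^{j+1}-x^j\|^2\le\pi^j\le\gamma^{-1}\big(f(x^j)-f(x^{j+1})\big).\tag{7}$$

Our first theorem contains [1, Theorem 9.1]. Its proof uses a trapping argument of the kind known from trust-region methods [5].

**Theorem 7.1.** *For every floor, including $\eta=0$, each accumulation point of $(x^j)$ that lies in $D$ is critical.*

**Proof.** Let $\bar x\in D$ be a noncritical accumulation point. Then $f(x^j)$ decreases to $f(\bar x)$, so $\sum_j\pi^j<\infty$ by (7). Take the data of Lemma 6.1, and let $r$ be the radius of $B$. Choose $j_0$ with

$$\|x^{j_0}-\bar x\|\le\frac r2,\qquad \sum_{j\ge j_0}\pi^j<\min\Big\{\frac\sigma2,\frac{\sigma^2r}{4G}\Big\}.$$

If $j\ge j_0$ and $x^j\in B$, then part (a) of the lemma forces $\delta^j>\sigma$. Part (b) then gives $\|x^{j+1}-x^j\|\le2G\sigma^{-2}\pi^j$. By induction, $x^j\in B$ for all $j\ge j_0$.

Part (c) now gives $\delta^j\le\max\{\delta^{j_0},\eta(0),2\bar\delta\}$ for these $j$. By (a), $\pi^j$ is bounded away from zero, contradicting summability. □

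The main result guarantees that accumulation points exist.

**Theorem 7.2.** *Let (1) be invariant under an admissible group $H$, and let $\eta$ satisfy (6).*

*(a) If $f(x^j)$ is bounded below and $\nu(x^j)$ is bounded, then $(x^j)$ is bounded.*

*(b) If $\{x\in D:f(x)\le f(x^1)\}$ is compact modulo $H$, then $(x^j)$ stays in a compact subset of $D$. It therefore has accumulation points, and all of them are critical.*

**Proof.** (a) Let $R=\sup_j\nu(x^j)$ and

$$u_j=R^2+c_H\Big(\mu(x^1)+\sum_{i<j}\|x^{i+1}-x^i\|^2\Big).$$

By (5) and Lemma 2.2, $\|x^j\|^2\le u_j$. Since $\eta$ is nonincreasing, (7) gives

$$\int_{u_j}^{u_{j+1}}\eta(t)\,dt\le c_H\,\eta(\|x^j\|^2)\,\|x^{j+1}-x^j\|^2\le\frac{c_H}\gamma\big(f(x^j)-f(x^{j+1})\big).$$

Summing, we obtain for every $J$

$$\int_{u_1}^{u_J}\eta(t)\,dt\le\frac{c_H}{\gamma}\Big(f(x^1)-\inf_jf(x^j)\Big).$$

By (6), the sequence $(u_J)$ is bounded, and hence so is $(x^j)$.

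(b) Call the level set $X$. Since $X$ is closed, its intersection with any closed ball is a compact subset of $D$. One such intersection meets every orbit in $X$, so $f$ is bounded below on $X$. Now apply (a) and Theorem 7.1. □

Once the iterates are confined, convergence of the whole sequence follows by a known technique [2, 22]. We give the proof in our setting for use in Section 9.

**Lemma 7.3.** *Suppose $F''$ is jointly continuous, $f$ is semialgebraic, $\eta$ is everywhere positive, and $(x^j)$ stays in a compact set $C\subset D$. Then $\sum_j\|x^{j+1}-x^j\|<\infty$, and $(x^j)$ converges to a critical point.*

**Proof.** By (7), $\delta^j\ge\delta_*$ for some $\delta_*>0$. Take $G,r,L$ from Lemma 2.1. If a parameter $\delta_k\ge G/r$ is doubled, then (3) gives $\widetilde\gamma-\gamma<\widetilde\rho_k-\rho_k\le L/\delta_k$. Hence $\delta^j\le\hat\delta$ for some constant $\hat\delta\ge2L$.

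Let $z^j$ minimize $f+2\hat\delta\|\cdot-x^j\|^2$ on the closed ball of radius $r$ about $x^j$. Put $d_j=\|z^j-x^j\|$. By (4) and Lemma 2.1,

$$\pi^j\ge f(x^j)-f(z^j)-\hat\delta d_j^2\ge\hat\delta d_j^2.$$

Since $\pi^j\to0$, we get $d_j\to0$. For large $j$ the minimizer is therefore interior, and

$$0\le f(x^j)-f(z^j)\le2\pi^j,\qquad \operatorname{dist}(0,\partial f(z^j))\le4\hat\delta d_j\le4\sqrt{\hat\delta\pi^j}.\tag{8}$$

Let $f^*=\lim f(x^j)$. The accumulation points form a compact set of critical points on which $f=f^*$. The Łojasiewicz inequality [3, Theorem 3.1] and a finite covering give $c>0$ and $\theta\in[\frac12,1)$ such that

$$|f(z)-f^*|^\theta\le c\operatorname{dist}(0,\partial f(z))$$

near that set. Put $e_j=f(x^j)-f^*>0$. By (8), $e_j^\theta\le c'\sqrt{\pi^j}$ for large $j$. Therefore

$$\sqrt{\delta_*}\,\|x^{j+1}-x^j\|\le\sqrt{\pi^j}\le\frac{c'(e_j-e_{j+1})}{\gamma e_j^\theta}\le\frac{c'}{\gamma(1-\theta)}\big(e_j^{1-\theta}-e_{j+1}^{1-\theta}\big).$$

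The right side is summable. The limit is critical by Theorem 7.1. □

## 8. Necessity of the integral condition

When (6) fails, the iterates can escape to infinity, and renormalizing them afterwards does not produce a critical point.

**Theorem 8.1.** *Let $\eta$ be a floor with $\int_0^\infty\eta<\infty$. There are an admissible group $H$ and an $H$-invariant $C^1$ function $f:\mathbb R^4\to\mathbb R$ with the following properties.*

*(a) The function $f$ is bounded below, and all its level sets are compact modulo $H$.*

*(b) For a suitable initialization, the algorithm applied to $F=f$ produces iterates with $\|x^j\|\to\infty$ and $\nabla f(x^j)\to0$.*

*(c) No sequence $(h_jx^j)$ with $h_j\in H$ has a critical accumulation point.*

*If $\eta=0$, then $f$ can be chosen of class $C^\infty$.*

**Proof.** Write $x=(u,v,w)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and let

$$H=\{\operatorname{diag}(\lambda,\lambda,\lambda^{-1},\lambda^3):\lambda>0\}.$$

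This group is admissible, and $p=vu$ and $q=v^3w$ are invariant. We construct the iterates first, and then a function of $(p,q)$ that produces them.

1) *Auxiliary sequences.* Put $\kappa=3/4$, $\varepsilon_0=1$ and

$$\varepsilon_j=\tfrac89\varepsilon_{j-1}+\kappa^{-2j}\eta(\kappa^{-2j}).$$

By monotonicity, $\sum_{j\ge1}\kappa^{-2j}\eta(\kappa^{-2j})\le(1-\kappa^2)^{-1}\int_0^\infty\eta$. Hence $\sum_j\varepsilon_j<\infty$.

Choose a summable sequence $s_j>0$ with $\varepsilon_j/s_j\to0$, for example $s_j=\varepsilon_j(\sum_{i\ge j}\varepsilon_i)^{-1/2}$. If $\eta=0$, then $\varepsilon_j=(8/9)^j$, and we take $s_j=j^{-2}$ instead. Put $t_j=1+\sum_{i\ge j}s_i$.

2) *The iterates.* We number them from a large index $j_0$ and write $\Delta$ for forward differences. Start with $w_{j_0}=0$, any $u_{j_0}$ of norm $t_{j_0}\kappa^{-j_0}$, and $\delta^{j_0}=\max\{2^{-j_0},\eta(\|x^{j_0}\|^2)\}$. Define $x^j=(u_j,v_j,w_j)$ and $\delta^j$ recursively so that

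$$v_j=\kappa^j,\qquad \Delta w_j=-v_j^3/\delta^j,\qquad \delta^{j+1}=\max\{\delta^j/2,\eta(\|x^{j+1}\|^2)\},$$

$$\|u_{j+1}\|=t_{j+1}\kappa^{-j-1},\qquad u_j^\top\Delta u_j=v_j\Delta v_j-3w_j\Delta w_j.\tag{9}$$

We check that (9) can be solved for $u_{j+1}$. Since $\delta^j\ge2^{-j}$, we have $|\Delta w_j|\le(27/32)^j$. For large $j_0$, it follows that $|w_j|\le1$ and that the right side of the last equation has modulus at most 1. We may also assume $t_j\le2$. The prescribed norms $\|u_j\|$ tend to infinity, and their consecutive ratios tend to $4/3$. So, for large $j_0$, the required value of $u_j^\top u_{j+1}$ has modulus at most $\|u_j\|\|u_{j+1}\|$. A suitable $u_{j+1}\in\mathbb R^2$ therefore exists.

Since $\|x^j\|\ge\kappa^{-j}$ and $(2\kappa^2)^{-1}=8/9$, induction gives $\delta^j\le\kappa^{2j}\varepsilon_j$. Put

$$p_j=v_ju_j,\quad q_j=v_j^3w_j,\quad a_j=-\frac{\delta^j\Delta u_j}{v_j},\quad c_j=\delta^j\|\Delta x^j\|^2+\Delta q_j.$$

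Then $\|p_j\|=t_j$ and $|q_j|\le\kappa^{3j}\le\varepsilon_j$. As $\|\Delta x^j\|=O(\kappa^{-j})$, both $\|a_j\|$ and $|c_j|$ are $O(\varepsilon_j)$.

3) *The function.* Let $\beta_1\in C^\infty(\mathbb R)$ equal 0 on $(-\infty,\frac13]$ and 1 on $[\frac23,\infty)$. Let $\beta_2\in C^\infty(\mathbb R^2)$ be supported in the unit disc and equal 1 near 0. With $r_j=\frac13\min\{s_{j-1},s_j\}$, set

$$b(p)=\sum_{j\ge j_0}c_j\,\beta_1\Big(\frac{\|p\|-t_{j+1}}{s_j}\Big)+\sum_{j\ge j_0}\beta_2\Big(\frac{p-p_j}{r_j}\Big)\,a_j^\top(p-p_j).$$

Both series converge uniformly, and $b$ is bounded. Within each series, the derivatives of order $l\ge1$ of the terms have disjoint supports. Their sup norms are $O(\varepsilon_js_j^{-l})$ and $O(\varepsilon_jr_j^{1-l})$, respectively. These bounds tend to zero for $l=1$, and for every $l$ if $\eta=0$. Thus $b$ is $C^1$ in general and $C^\infty$ if $\eta=0$.

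Near $p_j$ the first series is constant, and only one term of the second is present. Hence

$$b(p_j)=\sum_{i\ge j}c_i=\sum_{i\ge j}\delta^i\|\Delta x^i\|^2-q_j,\qquad \nabla b(p_j)=a_j.\tag{10}$$

Take a smooth $\psi\ge0$ that vanishes on $[0,9]$ and satisfies $\psi(t)=t$ for large $t$. Define

$$f(u,v,w)=b(p)+q+\psi(\|p\|^2+q^2),\qquad p=vu,\quad q=v^3w.$$

This function is bounded below, and $(p,q)$ is bounded on each level set. If $v\ne0$, the orbit of $x$ contains a point with $|v|=1$, so $\nu(x)^2\le\|p\|^2+1+q^2$. If $v=0$, then $\nu(x)=0$. This proves (a).

4) *The run.* The term $\psi$ vanishes near $x^j$. By (9) and (10),

$$\nabla f(x^j)=\big(v_ja_j,\ u_j^\top a_j+3v_j^2w_j,\ v_j^3\big)=-\delta^j\Delta x^j,$$

$$f(x^j)-f(x^{j+1})=\delta^j\|\Delta x^j\|^2.$$

Start the algorithm at $x^{j_0}$ with $\delta^\sharp=2^{-j_0}$. Since $\mathcal G(x)$ consists of a single plane, the first trial point at $x^j$ is $x^{j+1}$, and it has $\rho_1=1>\Gamma$. The algorithm therefore reproduces both $(x^j)$ and $(\delta^j)$. As $\|\nabla f(x^j)\|=O(\kappa^j\varepsilon_j)$, this proves (b).

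At any accumulation point of $(h_jx^j)$ we have $\|p\|=1$ and $q=0$. There $v\neq0$ and $\partial f/\partial w=v^3\ne0$, which proves (c). □

## 9. Fixed-order $H_\infty$ synthesis

Consider the plant

$$\dot\xi=A\xi+B_1w+B_2u,\qquad z=C_1\xi+D_{11}w+D_{12}u,\qquad y=C_2\xi+D_{21}w.$$

Its transfer blocks are $P_{kl}(s)=C_k(sI-A)^{-1}B_l+D_{kl}$, with $D_{22}=0$. We call it *regular* if it satisfies the standard rank conditions:

- $D_{12}$ and $\begin{bmatrix}A-i\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ have full column rank for all $\omega\in\mathbb R$;
- $D_{21}$ and $\begin{bmatrix}A-i\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ have full row rank for all $\omega\in\mathbb R$.

The variable is a controller $K=(A_K,B_K,C_K,D_K)$ of fixed order $n_K\ge0$, measured in the Frobenius norm. Its transfer function is $K(s)=C_K(sI-A_K)^{-1}B_K+D_K$. The domain $D$ consists of the stabilizing controllers, that is, those for which

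$$\mathcal A(K)=\begin{bmatrix}A+B_2D_KC_2&B_2C_K\\B_KC_2&A_K\end{bmatrix}$$

is Hurwitz. The eigenvalues of $\mathcal A(K)$ are the *closed-loop poles*. Put

$$T(K,s)=P_{11}+P_{12}K(s)(I-P_{22}K(s))^{-1}P_{21},\qquad F(K,\omega)=T(K,i\omega)^{\mathsf H}T(K,i\omega).$$

Then $f(K)=\|T(K,\cdot)\|_\infty^2$. The maps $F,F',F''$ are continuous on $D\times[0,\infty]$, and $f$ is semialgebraic by the Tarski–Seidenberg theorem.

The problem is invariant under the group $H$ of maps

$$K\mapsto M\cdot K=(MA_KM^{-1},\,MB_K,\,C_KM^{-1},\,D_K),\qquad M\in GL_{n_K}(\mathbb R).$$

An orthogonal $M$ acts orthogonally. A matrix $M=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_{n_K}})$ acts diagonally, with exponents linear in $\lambda$. The singular value decomposition of $M$ therefore shows that $H$ is admissible.

For $n_K\ge1$, every nonempty level set is unbounded. To see this, use $M=tI$ if $(B_K,C_K)\ne0$, and otherwise replace $A_K$ by $-tI$.

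We use standard realization theory [19]: the Kalman decomposition, similarity of minimal realizations, and Kronecker's theorem that the minimal order equals the rank of the Hankel matrix of Markov parameters.

### 9.1. Bounded closed-loop poles

**Lemma 9.1.** *Let the plant be regular and let $K^j\in D$. If the values $f(K^j)$ and the closed-loop poles are bounded, then $\nu(K^j)$ is bounded.*

**Proof.** All bounds below are uniform in $j$, and we omit this index.

1) The monic polynomial $\chi(s)=\det(sI-\mathcal A(K))$ has fixed degree $N$ and bounded coefficients. The matrix polynomial $\chi(s)T(K,s)$ has degree at most $N$ and is bounded at $s=0,i,\dots,Ni$. So its coefficients are bounded too. Consequently $T(K,s)$ is bounded outside a fixed disc.

Let $E=K(s)(I-P_{22}K(s))^{-1}$. Then

$$E=(D_{12}^\top P_{12})^{-1}D_{12}^\top\,(T-P_{11})\,D_{21}^\top(P_{21}D_{21}^\top)^{-1}.$$

By the rank conditions on $D_{12}$ and $D_{21}$, $E$ is also bounded outside a fixed disc. We have the rational identities

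$$K(s)=E(I+P_{22}E)^{-1},\qquad \det(sI-A_K)=\frac{\chi(s)\det(I+P_{22}E)}{\det(sI-A)}.$$

Since $P_{22}(\infty)=0$, they yield a fixed $R$ such that $K(s)$ is bounded on $|s|\ge R$ and $A_K$ has no eigenvalues there.

2) It follows that $D_K$ is bounded. So are the coefficients of the polynomials $\det(sI-A_K)$ and $\det(sI-A_K)(K(s)-D_K)$. The block companion realization of $K(s)$ built from these polynomials is therefore bounded. Restrict it to its reachable subspace, and then compress it to the orthogonal complement of the unobservable subspace, using orthonormal bases both times. This gives a bounded minimal realization of $K(s)$.

3) By the Kalman decomposition, $K$ is similar to a realization of the form

$$A_K=\begin{bmatrix}A'&*&*\\0&A^\circ&*\\0&0&A''\end{bmatrix},\qquad B_K=\begin{bmatrix}*\\B^\circ\\0\end{bmatrix},\qquad C_K=\begin{bmatrix}0&C^\circ&*\end{bmatrix},$$

with $(A^\circ,B^\circ,C^\circ)$ minimal. We may take this triple to be the one from part 2). Using real Jordan forms, we may also take $A'$ and $A''$ of spectral norm at most $R+1$. Finally, the similarity $\operatorname{diag}(\varepsilon I,I,\varepsilon^{-1}I)$ sends all starred blocks to zero as $\varepsilon\to0$. This bounds $\nu(K)$. □

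### 9.2. Escaping closed-loop poles

The next proof uses normal families, as in classical existence proofs for best rational approximation.

**Lemma 9.2.** *Let the plant be regular, and let $K^j\in D$ satisfy $f(K^j)\to f^*<\infty$. Suppose the closed-loop poles do not stay in a compact subset of $\{\operatorname{Re}s<0\}$. Then there is a stabilizing controller $K^*$ of order less than $n_K$ with $\|T(K^*,\cdot)\|_\infty^2\le f^*$. Along a subsequence, $T(K^j,\cdot)\to T(K^*,\cdot)$ locally uniformly on $\{\operatorname{Re}s>0\}$.*

**Proof.** Pass to a subsequence along which some closed-loop pole tends to infinity or has real part tending to zero.

1) We recall the Youla parametrization [23, Chapter 12]. Since $D\neq\emptyset$, there are $F_0,L_0$ such that $A+B_2F_0$ and $A+L_0C_2$ are Hurwitz. The transfer functions of the stabilizing controllers of all orders are exactly

$$\mathcal K(Q)=J_{11}+J_{12}Q(I-J_{22}Q)^{-1}J_{21},\qquad Q\in RH_\infty.$$

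Here the $J_{kl}$ are fixed proper real rational matrices with $J_{12}(\infty)=I$, $J_{21}(\infty)=I$ and $J_{22}(\infty)=0$. A minimal realization of $\mathcal K(Q)$ is stabilizing. The closed-loop transfer function is $T_1+T_2QT_3$, where $T_1\in RH_\infty$ is fixed and

$$T_2=(C_1+D_{12}F_0)(sI-A-B_2F_0)^{-1}B_2+D_{12},$$
$$T_3=C_2(sI-A-L_0C_2)^{-1}(B_1+L_0D_{21})+D_{21}.$$

By regularity, $T_2$ has full column rank and $T_3$ has full row rank on the imaginary axis, including at infinity. Hence the parameters $Q_j$ of the $K^j$ are bounded in $H_\infty$.

By Montel's theorem we may assume $Q_j\to Q$ locally uniformly on $\{\operatorname{Re}s>0\}$. The limit is bounded, analytic, and real for real $s$. On that half-plane,

$$\|T_1+T_2QT_3\|^2\le f^*.\tag{11}$$

2) Choose a large real $s_0$ that is not an eigenvalue of any $A_{K^j}$. On a small disc about $s_0$, all $J_{kl}$ are analytic, $J_{12}$ and $J_{21}$ are invertible, and $\|J_{22}Q_j\|\le\frac12$. So $K^j(s)\to\mathcal K(Q)(s)$ uniformly on this disc.

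With $R_K=(s_0I-A_K)^{-1}$, the function $\lambda\mapsto K(s_0-1/\lambda)$ has the realization

$$\Phi(K)=(R_K,\ R_KB_K,\ C_KR_K,\ D_K+C_KR_KB_K).$$

The map $\Phi$ commutes with similarities. It has a continuous inverse on the set of realizations with invertible state matrix.

Up to sign, the Markov parameters of $\Phi(K^j)$ are the Taylor coefficients of $K^j(s)$ at $s_0$, so they converge. Their Hankel matrices have rank at most $n_K$, and this bound passes to the limit. By Kronecker's theorem and the invariance of McMillan degree under Möbius transformations, $\mathcal K(Q)$ is rational of degree at most $n_K$.

On the disc we have $Q=Y(I+J_{22}Y)^{-1}$ with $Y=J_{12}^{-1}(\mathcal K(Q)-J_{11})J_{21}^{-1}$. So $Q$ is rational. Being bounded on the right half-plane, it belongs to $RH_\infty$. A minimal realization $K^*$ of $\mathcal K(Q)$ is therefore stabilizing, has order at most $n_K$, and has cost at most $f^*$ by (11).

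3) Suppose the order of $K^*$ equals $n_K$. Then $\Phi(K^*)$ is minimal. Select $n_K$ independent columns of its reachability matrix to form $V_*$, and $n_K$ independent rows of its observability matrix to form $W_*$. Let $V_j,W_j$ be the same selections for $\Phi(K^j)=(\tilde A_j,\tilde B_j,\tilde C_j,\tilde D_j)$.

The entries of

$$W_jV_j,\qquad W_j\tilde A_jV_j,\qquad W_j\tilde B_j,\qquad \tilde C_jV_j$$

are entries of Markov parameters. They converge to their counterparts for $\Phi(K^*)$, and so does $\tilde D_j=K^j(s_0)$. For large $j$, $W_jV_j$ is thus invertible and $V_j^{-1}=(W_jV_j)^{-1}W_j$. It follows that $V_j^{-1}\cdot\Phi(K^j)\to V_*^{-1}\cdot\Phi(K^*)$. Applying $\Phi^{-1}$ gives

$$V_j^{-1}\cdot K^j\to V_*^{-1}\cdot K^*\in D.$$

For $n_K=0$, the convergence $K^j\to K^*$ is immediate from part 2).

Closed-loop poles are invariant under similarity, so they converge to those of $K^*$. This contradicts the choice of the subsequence. Hence $K^*$ has order less than $n_K$. □

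### 9.3. Convergence of the controllers

**Theorem 9.3.** *Let the plant be regular and let $\eta$ satisfy (6). Start the algorithm at any stabilizing controller of order $n_K$, and suppose it does not stop at a critical point. Then exactly one of the following holds.*

*(a) We have $\sum_j\|K^{j+1}-K^j\|<\infty$, and $K^j$ converges to a stabilizing controller that is critical for $f$.*

*(b) Along a subsequence, a closed-loop pole tends to infinity or approaches the imaginary axis. Moreover, some stabilizing controller of order less than $n_K$ has cost at most $\lim_jf(K^j)$.*

*In particular, (a) holds if $n_K=0$, or if some iterate is at least as good as every stabilizing controller of smaller order. In these cases the limit is a minimal realization.*

**Proof.** The values $f(K^j)$ are nonnegative and strictly decreasing.

Suppose first that the closed-loop poles stay in a compact set $\Lambda\subset\{\operatorname{Re}s<0\}$. By Lemma 9.1, $\nu(K^j)$ is bounded. By Theorem 7.2(a), $\|K^j\|\le R$ for some $R$. The set of controllers with $\|K\|\le R$ and closed-loop poles in $\Lambda$ is a compact subset of $D$. Condition (6) and monotonicity imply that $\eta$ is everywhere positive. Lemma 7.3 now gives (a).

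If there is no such $\Lambda$, Lemma 9.2 gives (b). The two cases exclude each other by continuity of eigenvalues.

Under either of the last hypotheses, no stabilizing controller of smaller order has cost at most $\lim_jf(K^j)$. This rules out (b). It also rules out a nonminimal limit, since its minimal part would be such a controller. □

## Conclusion

Compactness of the level set is not needed for accumulation points of the proximity control algorithm to be critical. For problems invariant under an admissible group, compactness modulo the group guarantees that accumulation points exist, and it does so for all such problems exactly when the floor has divergent integral. This yields a convergence theorem for regular $H_\infty$ synthesis with dynamic controllers, which requires no rebalancing of the realization.

Our argument uses the Euclidean proximity term and planes taken from $\mathcal G(x)$, so it does not cover variable metric versions. The example of Section 8 is not an $H_\infty$ problem, and we do not know whether the floor is necessary within that class. We also leave open whether case (b) of Theorem 9.3 can occur, and whether the lower-order limit would then be critical.

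## References

[1] P. Apkarian, D. Noll, O. Prot: A proximity control algorithm to minimize nonsmooth and nonconvex semi-infinite maximum eigenvalue functions, J. Convex Anal. 16 (2009) 641–666.

[2] F. Atenas, C. Sagastizábal, P. J. S. Silva, M. Solodov: A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods, SIAM J. Optim. 33 (2023) 89–115.

[3] J. Bolte, A. Daniilidis, A. Lewis: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205–1223.

[4] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson: Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes, in: Proc. FOCS (2019).

[5] J. E. Dennis, S.-B. Li, R. A. Tapia: A unified approach to global convergence of trust region methods for nonsmooth optimization, Math. Program. 68 (1995) 319–346.

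[6] S. S. Du, W. Hu, J. D. Lee: Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, in: Proc. NeurIPS (2018).

[7] X. Guo, B. Hu: Global convergence of direct policy search for state-feedback $H_\infty$ robust control: a revisit of nonsmooth synthesis with Goldstein subdifferential, in: Proc. NeurIPS (2022).

[8] U. Helmke: Balanced realizations for linear systems: a variational approach, SIAM J. Control Optim. 31 (1993) 1–15.

[9] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[10] C. Josz: Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534 (2023).

[11] G. Kempf, L. Ness: The length of vectors in representation spaces, in: Algebraic Geometry, Lect. Notes in Math. 732, Springer, Berlin (1979) 233–243.

[12] K. C. Kiwiel: Proximity control in bundle methods for convex nondifferentiable minimization, Math. Program. 46 (1990) 105–122.

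[13] S. Kraisler, M. Mesbahi: Output-feedback synthesis orbit geometry: quotient manifolds and LQG direct policy optimization, IEEE Control Syst. Lett. 8 (2024).

[14] F.-Y. Liao, Y. Zheng: A proximal descent method for minimizing weakly convex optimization, arXiv:2509.02804 (2025).

[15] D. Noll: Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality, J. Optim. Theory Appl. 160 (2014) 553–572.

[16] D. Noll, O. Prot, A. Rondepierre: A proximity control algorithm to minimize nonsmooth and nonconvex functions, Pac. J. Optim. 4 (2008).

[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[18] A. Soleymani, P. Jaillet: Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search, arXiv:2609.06197 (2026).

[19] E. D. Sontag: Mathematical Control Theory, 2nd ed., Springer, New York (1998).

[20] Y. Tang, Y. Zheng: On the global optimality of direct policy search for nonsmooth $H_\infty$ output-feedback control, in: Proc. IEEE Conf. Decision and Control (2023).

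[21] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, R. Tedrake: Globally convergent policy search for output estimation, in: Proc. NeurIPS (2022).

[22] J. Xu, G. Li, T. K. Pong: Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263 (2026).

[23] K. Zhou, J. C. Doyle, K. Glover: Robust and Optimal Control, Prentice Hall, Upper Saddle River (1996).
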